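# Productivity and 2-monotonicity on finite spaces: which models have both

Claude

*Autonomous unpublished manuscript*

**Abstract.** 2-monotonicity makes inference with lower probabilities easy. Productivity, a weak form of epistemic independence, yields laws of large numbers. Destercke observed that random set and Möbius independence are in general not productive. We ask which 2-monotone joint models are, on finite spaces and with lower expectations given by the Choquet integral.

We first list all of them, for any number of variables. For two variables there are exactly three families besides precise products and models with vacuous marginals. We then require productivity from $X$ to $Y$ only. When all values of $Y$ have positive lower probability, we characterise the marginals that admit such a joint model, and we construct one. Among imprecise variables with at least three values, all of positive lower probability, this relation is acyclic, and every acyclic graph occurs.

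Finally, take an imprecise model in which all pairs of values have positive lower probability, and each value has upper probability at most $\varepsilon$ and conditional upper probabilities at most $1/2$. Conditioning then widens some log-odds interval by a factor of at least $2(1-\varepsilon)$, and this bound is asymptotically attained.

*Keywords:* productivity, epistemic irrelevance, credal sets, Choquet integral, dilation

## 1. Introduction

A joint model of independent variables should be easy to compute with, and observing one variable should not make us less certain about another. With sets of probabilities, 2-monotonicity meets the first requirement, as it gives closed formulas for lower expectations and conditional bounds. The second requirement is the *productivity* of de Cooman, Miranda and Zaffalon [4]. Its one-directional form is the hypothesis of the laws of large numbers in [3].

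Destercke [6] showed that strong independence, epistemic irrelevance and epistemic independence can destroy the 2-monotonicity of the marginals. He also showed that the product of Möbius masses, which keeps it for belief functions, fails to be productive. These results concern particular constructions. They leave open whether some other 2-monotone joint model could be productive.

The closest earlier result is due to Chrisman [2]. Defining independence as the product rule together with invariance under conditioning, he found that 2-monotone lower probabilities admit it only in degenerate, precise or vacuous, cases. Productivity does not include the product rule, and we will see that non-degenerate solutions then appear.

Related obstructions are known for possibility measures [8, 11]. Delbaen [5] obtained one for Choquet integrals that satisfy an exact law of iterated expectations on conditionally atomless spaces. The product rule alone, for upper probabilities, defines the tensor products of submodular functions studied in [1]. The widening of probability intervals under conditioning is the subject of the theory of dilation [9]. To our knowledge, neither the classification nor the existence criteria below appear in this literature.

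Section 2 fixes notation and turns productivity into a system of equalities. Section 3 determines all productive 2-monotone models on finite spaces, zero lower probabilities included. Section 4 treats productivity in one direction, towards a variable whose values have positive lower probability. Section 5 measures the failure of productivity for positive models in which no value is too likely, and Section 6 gives a numerical illustration.

## 2. Preliminaries

### 2.1. 2-monotone models

Let $\Omega$ be finite. A map $\underline P:2^\Omega\to[0,1]$ with $\underline P(\emptyset)=0$ and $\underline P(\Omega)=1$ is a *2-monotone lower probability* if
$$\underline P(E)+\underline P(F)\le \underline P(E\cup F)+\underline P(E\cap F)$$
for all events $E,F$. Equivalently, the upper probability $\overline P(E)=1-\underline P(E^c)$ is submodular. The credal set $\mathcal M(\underline P)$ consists of the probability mass functions $r$ with $r(E)\ge\underline P(E)$ for all $E$.

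A *2-monotone model* is such a lower probability together with the lower expectation $\underline P(f)=\min_{r\in\mathcal M(\underline P)}r(f)$, which is its Choquet integral. We use three standard facts [7, 10].

- **(F1)** The upper probabilities of any chain of events are attained by a single $r\in\mathcal M(\underline P)$. In particular, for disjoint $E,F$, some $r$ satisfies $r(E)=\overline P(E)$ and $r(F)=\underline P(F)$.
- **(F2)** A marginal of a 2-monotone model is a 2-monotone model. Its credal set is the set of marginals of the elements of $\mathcal M(\underline P)$.
- **(F3)** Imposing lower and upper bounds on the masses $r(\omega)$ in the credal set of a 2-monotone model gives either the empty set or another such credal set.

A model is *precise* if its credal set is a singleton, *vacuous* if that set contains every mass function, and *positive* if every singleton has positive lower probability. We apply these words to a variable through its marginal. A *coin* is a positive variable with two values.

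Variables $X,Y$ take values in $\mathcal X,\mathcal Y$ and have marginals $\underline P_X,\underline P_Y$. We drop braces around singletons. Throughout, **each variable has at least two values, and each value has positive upper probability**. This loses nothing, since impossible values and constant variables can be deleted.

### 2.2. Productivity

**Definition 1.** A joint model is *productive from $X$ to $Y$* if
$$\underline P\big(f(X)[g(Y)-\underline P_Y(g)]\big)\ge0$$
for all $g$ and all $f\ge0$. A model of $X_1,\dots,X_N$ is *productive* if it is productive from each group of variables to each disjoint group. It is *many-to-one productive* if it is productive from $(X_j)_{j\ne i}$ to $X_i$ for each $i$.

These properties pass to marginals. For a 2-monotone model, productivity from $X$ to $Y$ is equivalent to
$$r(A\times D)\le\overline P_Y(D)\,r(A\times\mathcal Y)\qquad(r\in\mathcal M(\underline P),\ A\subseteq\mathcal X,\ D\subseteq\mathcal Y).\tag{1}$$
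Indeed, (1) is the case $f=1_A$, $g=-1_D$. Conversely, (1) puts every well-defined conditional $r(\cdot|x)$ in $\mathcal M(\underline P_Y)$, which gives Definition 1. Thus a model of two variables is productive exactly when it dominates the epistemically independent joint model of its own marginals, as defined in [6].

Let $\Delta_Y=\{D\ne\emptyset:\overline P_Y(D)<1\}$, and define $\Delta_X$ likewise. The family $\Delta_Y$ is empty exactly when $Y$ is vacuous.

**Proposition 1.** *A 2-monotone model is productive from $X$ to $Y$ if and only if, for each $D\in\Delta_Y$, there is a mass function $p_D$ on $\mathcal X$ such that, for all $A\subseteq\mathcal X$,*
$$\overline P(A\times D)=p_D(A)\overline P_Y(D),\qquad \underline P(A\times D^c)=p_D(A)\underline P_Y(D^c).\tag{2}$$
*In that case $p_D\in\mathcal M(\underline P_X)$, and $p_D=p_{D'}$ whenever $D\subseteq D'$ both lie in $\Delta_Y$.*

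*Proof.* Assume (1), and put $c=\overline P_Y(D)\in(0,1)$. Take any $r\in\mathcal M(\underline P)$ with $r(\mathcal X\times D)=c$. The inequalities (1) for $A$ and $A^c$ add up to an equality, so $r(A\times D)=c\,r(A\times\mathcal Y)$. Moreover,
$$(1-c)\,r(A\times D)\le(1-c)\overline P(A\times D)\le c\,\underline P(A\times D^c)\le c\,r(A\times D^c),$$
where the middle step follows from (F1) and (1). The outer terms are equal. Hence (2) holds, with $p_D$ the $X$-marginal of $r$. By (F1), the same $r$ can be used for nested $D,D'$.

Conversely, (2) gives $(1-c)\,r(A\times D)\le c\,r(A\times D^c)$ for every $r\in\mathcal M(\underline P)$, which is (1). For $D\notin\Delta_Y$, inequality (1) is trivial. ∎

Suppose we also imposed the product rule $\underline P(A\times B)=\underline P_X(A)\underline P_Y(B)$. Then (2) would make $X$ precise unless $Y$ is vacuous. This is the degeneracy found by Chrisman [2].

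**Remark 1.** We do not use Proposition 3 of [6], which asserts that the Möbius product of 2-monotone marginals is 2-monotone. It can fail when there are negative masses. On three points, give mass $1/2$ to each pair and $-1/2$ to the whole space. In the product of two copies, every point has upper probability $1/4$. The three-point diagonal meets every focal set, so it has upper probability $1$, which contradicts subadditivity. The counterexample to productivity in [6] uses belief functions and is unaffected.

## 3. The case of mutual productivity

Precise products are productive, and models with vacuous marginals are many-to-one productive. There are three further families.

**Example 1 (single fault).** Each of $N\ge2$ variables has a nominal value, and its other values are called faults. Let $o$ be the tuple of nominal values, and let $T$ be the set of tuples with exactly one fault. For $0\le b\le c<1$ and $c>0$, consider all $r$ supported on $\{o\}\cup T$ with
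$$b\le r(T)\le c.$$
This is the credal set of the belief function with masses $1-c$, $b$, $c-b$ on $\{o\}$, $T$, $\{o\}\cup T$.

The marginal of a proper group of variables allows every distribution with at most one fault and with fault probability at most $c$. Observing a fault in a disjoint group makes this probability zero. Observing no fault there leaves it at most $c$, because $r(o)\ge1-c$. The model is therefore productive.

**Example 2 (swapped coins).** Let $\alpha\ne\beta$ be positive mass functions on $\{0,1\}$, and take the segment from $\alpha\otimes\beta$ to $\beta\otimes\alpha$ as credal set. Its endpoints agree at $(0,0)$ and $(1,1)$. It is thus defined by bounds on masses, and is 2-monotone by (F3). Both marginal credal sets are the segment from $\alpha$ to $\beta$, and every conditional lies on that segment. The model is productive.

**Example 3 (fair coins).** On $\{0,1\}^N$, with $N\ge2$, put $\chi(\omega)=(-1)^{\omega_1+\dots+\omega_N}$. For $0<w<1$ and $|\theta|\le w$, let
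$$L(\omega)=\frac{(1-w)(1-\theta\chi(\omega))}{2^N},\qquad U(\omega)=\frac{(1+w)(1+\theta\chi(\omega))}{2^N}.\tag{3}$$
The condition $|\theta|\le w$ is equivalent to $L\le U$. Let $\mathcal B$ be the set of mass functions between $L$ and $U$.

If $\omega,\omega'$ differ in one coordinate, then $U(\omega)/L(\omega')=(1+w)/(1-w)$. So under any $r\in\mathcal B$, the probabilities of one variable given the others lie in
$$J_w=\left[\tfrac{1-w}2,\tfrac{1+w}2\right].$$
The function equal to $U$ on a half-cube $\{\omega_i=\sigma\}$ and to $L$ elsewhere belongs to $\mathcal B$, and it gives that half-cube probability $(1+w)/2$. Hence $\mathcal B$ has marginal intervals $J_w$, and it is 2-monotone by (F3).

A *fair-coin model* is any 2-monotone model with marginal intervals $J_w$ whose credal set lies in such a set $\mathcal B$. All of these are many-to-one productive.

### 3.1. Two variables

**Proposition 2.** *A 2-monotone model of two variables is productive if and only if, up to renaming values, it is one of the following:*

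- *(a) a precise product;*
- *(b) a model with vacuous marginals;*
- *(c) a single-fault model;*
- *(d) a pair of swapped coins;*
- *(e) a fair-coin model.*

*Proof.* Sufficiency was shown above. Consider a productive model that is not of type (b). Applying Proposition 1 in both directions gives $p_D$ on $\mathcal X$ for $D\in\Delta_Y$, and $q_C$ on $\mathcal Y$ for $C\in\Delta_X$.

*Step 1: supports.* We may assume that there is some $D\in\Delta_Y$. By Proposition 1,
$$p_D(A)\underline P_Y(D^c)\le\underline P_X(A)\le p_D(A).$$
So $\underline P_X(A)>0$ exactly when $p_D(A)>0$. Every $p_D$ therefore has support $S_X=\{x:\underline P_X(x)>0\}$, and
$$\Delta_X=\{C\ne\emptyset:S_X\not\subseteq C\}.$$
This family is non-empty, so the symmetric statements hold for $q_C$, $S_Y$ and $\Delta_Y$.

If $Y$ is not a coin, any two members of $\Delta_Y$ are linked by a sequence of inclusions within $\Delta_Y$. When some $z\notin S_Y$ exists, use $D\subseteq D\cup\{z\}\supseteq\{z\}$. Otherwise $|\mathcal Y|\ge3$, and singletons and pairs provide the links. Hence $p_D$ does not depend on $D$ unless $Y$ is a coin.

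*Step 2: an identity.* Fix $C\in\Delta_X$ and $D\in\Delta_Y$. Write $u=\overline P_X(C)$, $v=\overline P_Y(D)$, $p=p_D(C)$ and $q=q_C(D)$. Computing $\overline P(C\times D)$ and $\underline P(C^c\times D^c)$ in both directions gives
$$pv=uq,\qquad(1-p)(1-v)=(1-u)(1-q).$$
It follows that
$$\delta(C,D):=u-p=v-q\ge0,\qquad \delta(C,D)\,(u-v)=0.\tag{4}$$

Suppose that $\delta(C,\cdot)$ vanishes identically for some $C$. Then $\overline P_Y=q_C$ on $\Delta_Y$, and both equal $1$ on the other non-empty events. So $Y$ is precise. All the $q_{C'}$ then equal its distribution, $\delta$ vanishes everywhere, and $X$ is precise by the same argument. By (1), the model is of type (a). We exclude this case from now on.

*Step 3: one variable, say $Y$, is not a coin.* By Step 1, $\delta(C,D)$ does not depend on $D$, so it is always positive. By (4), all the numbers $\overline P_X(C)$ and $\overline P_Y(D)$ have a common value $c\in(0,1)$, and each $q_C$ is constant on $\Delta_Y$.

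Suppose that $S_Y$ contains two values $y,y'$. As $Y$ is not a coin, there is a third value $z$. The sets $\{z\}$ and $\{y,z\}$ belong to $\Delta_Y$ and have different $q_C$-probabilities, a contradiction. Thus $S_Y=\{y_0\}$.

It follows that $q_C(D)=0$, $\delta(C,D)=c$ and $p_D(C)=0$ for all $C,D$. The last equality forces $S_X=\{x_0\}$. Take $x_0,y_0$ as nominal values. Equation (2) with $D=\mathcal Y\setminus\{y_0\}$ gives
$$\underline P(\{o\}\cup T)=1,\qquad\underline P(o)=1-c.\tag{5}$$

Each $\omega\in T$ is the only possible tuple showing its particular fault, so $\overline P(\omega)=c$. The credal set thus contains the distribution with masses $1-c$ at $o$ and $c$ at $\omega$. Consequently, if $T\not\subseteq E$, then $\underline P(E)$ equals $1-c$ when $o\in E$ and $0$ otherwise. Only $b=\underline P(T)\in[0,c]$ remains free, which gives type (c).

*Step 4: both variables are coins.* Write $u_i=\overline P_X(i)$, $v_j=\overline P_Y(j)$ and $\delta_{ij}=\delta(\{i\},\{j\})$. By (4), both column sums of $(\delta_{ij})$ equal $u_0+u_1-1$, and both row sums equal $v_0+v_1-1$. These sums therefore have a common value $w\in(0,1)$, and
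$$\delta_{00}=\delta_{11},\qquad\delta_{01}=\delta_{10}=w-\delta_{00}.$$
Rename the values of $Y$ so that $\delta_{00}>0$. Then $v_i=u_i$ by (4), and (2) becomes
$$\overline P(i,j)=(u_i-\delta_{ij})u_j,\qquad\underline P(i,j)=(u_i-\delta_{i,1-j})(u_j-w).$$

If $u_0\ne u_1$, then (4) gives $\delta_{01}=0$. The mass of $(i,i)$ is fixed at $u_i(u_i-w)$, and that of $(0,1)$ ranges from $(u_0-w)(u_1-w)$ to $u_0u_1$. This is type (d), with $\alpha=(u_0-w,u_1)$ and $\beta=(u_0,u_1-w)$.

If $u_0=u_1=(1+w)/2$, the displayed bounds are those of (3) with $\theta=\delta_{01}-\delta_{00}$. This is type (e). ∎

In particular, if either variable has three disjoint events of positive lower probability, a productive 2-monotone model is a precise product.

### 3.2. More than two variables

**Proposition 3.** *For $N\ge3$, a 2-monotone model is many-to-one productive if and only if it is of type (a), (b), (c) or (e). Types (a) and (c) are always productive, and type (e) never is. A model of type (b) is productive exactly when every group of $N-1$ variables is vacuous on its set of possible tuples.*

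*Proof.* Sufficiency in the first claim was shown above. Conversely, in a many-to-one productive model every pair marginal is productive. By Proposition 2, the variables are all precise, all vacuous, all single-fault marginals with the same $c$, or all imprecise coins with the same interval up to renaming.

In the precise case, every $r$ makes each variable independent of the others, which gives (a). The vacuous case is (b).

In the single-fault case, the pair marginals exclude simultaneous faults. Apply (2) with $X=(X_2,\dots,X_N)$, $Y=X_1$ and $D$ the set of faults of $X_1$. Its first equation shows that $p_D$ is concentrated on the nominal tuple, and its second gives $\underline P(o)=1-c$. So (5) holds, and the end of Step 3 gives (c).

For coins, name the values so that all the marginals agree. Suppose that their interval is not centred at $1/2$. Every pair is then of type (d), so $r(X_i=0)+r(X_j=0)$ is constant over the credal set. The three sums for $X_1,X_2,X_3$ determine $r(X_1=0)$, which contradicts imprecision. The interval is therefore some $J_w$.

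Apply (2) from the other variables to $X_i$. Whenever $\omega,\omega'$ differ only in coordinate $i$, we get
$$\frac{\overline P(\omega)}{1+w}=\frac{\underline P(\omega')}{1-w}.$$
Points with a common neighbour thus have the same upper probability, so $\overline P(\omega)$ depends only on $\chi(\omega)$. By (2), its sum over a half-cube is $(1+w)/2$. Hence $\overline P(\omega)=U(\omega)$ and $\underline P(\omega)=L(\omega)$ for some $\theta$, and $L\le U$ gives $|\theta|\le w$. This is (e).

Types (a) and (c) are productive, as seen above. In type (e), the group $(X_1,X_2)$ is imprecise and has four values of positive lower probability, so Proposition 2 rules out productivity. For type (b), the stated condition is necessary by Proposition 2 applied to $(X_j)_{j\ne i}$ and $X_i$. It is sufficient because it makes every proper group vacuous on its possible tuples. ∎

## 4. The case of productivity in one direction

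Productivity in one direction has many more solutions. We now prescribe two 2-monotone marginals and ask when a joint model exists.

### 4.1. Existence and construction

Put
$$s=\min_{y\ne y'}\big[\underline P_Y(\{y,y'\})-\underline P_Y(y)-\underline P_Y(y')\big],$$
$$t=\min_{y\ne y'}\big[\overline P_Y(y)+\overline P_Y(y')-\overline P_Y(\{y,y'\})\big].$$
Both numbers are non-negative. The first is the smallest Möbius mass of a pair, and the second is the smallest total Möbius mass of the sets containing a given pair.

For $E\subseteq\mathcal X\times\mathcal Y$, write
$$E_x=\{y:(x,y)\in E\},\qquad E_*=\{x:E_x=\mathcal Y\},\qquad E^*=\{x:E_x\ne\emptyset\}.$$

**Proposition 4.** *Let $\underline P_Y$ be positive, with $|\mathcal Y|\ge3$. There is a 2-monotone model with marginals $\underline P_X,\underline P_Y$ that is productive from $X$ to $Y$ if and only if some $p\in\mathcal M(\underline P_X)$ satisfies*
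$$(1-t)p(x)\le\underline P_X(x),\qquad\overline P_X(x)\le(1+s)p(x)\qquad(x\in\mathcal X).\tag{6}$$
*For each such $p$, one solution has upper probability*
$$\overline Q_p(E)=\sum_xp(x)\overline P_Y(E_x)+\min_{E_*\subseteq A\subseteq E^*}\big[\overline P_X(A)-p(A)\big].\tag{7}$$
*Every solution has its credal set contained in that of some $\underline Q_p$.*

*Proof. Necessity.* Here $\Delta_Y$ consists of all proper non-empty subsets of $\mathcal Y$. These are linked by inclusions, so all the $p_D$ equal a single $p$. For $y\ne y'$, apply submodularity to $\{x\}\times\{y\}^c$ and $\{x\}\times\{y'\}^c$. With (2), this gives
$$\overline P_X(x)\le p(x)\big[1+\underline P_Y(\{y,y'\})-\underline P_Y(y)-\underline P_Y(y')\big].$$
Applying 2-monotonicity to the same events gives
$$\underline P_X(x)\ge p(x)\big[1+\overline P_Y(\{y,y'\})-\overline P_Y(y)-\overline P_Y(y')\big].$$
Optimising over the pair proves (6).

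Now take $r$ in the joint credal set and $E_*\subseteq A\subseteq E^*$. Then
$$r(E)=r(A\times\mathcal Y)+\sum_{x\notin A}r(\{x\}\times E_x)-\sum_{x\in A}r(\{x\}\times E_x^c).$$
Bound the first term by $\overline P_X(A)$ and the others by (2). This gives $r(E)\le\overline Q_p(E)$, which is the last claim.

*Sufficiency.* The function $\psi(A)=\overline P_X(A)-p(A)$ is submodular and non-negative, and it vanishes at $\emptyset$ and $\mathcal X$. Adding $x$ to a set increases $\overline P_X$ by an amount between $\underline P_X(x)$ and $\overline P_X(x)$. Hence (6) implies
$$-t\,p(x)\le\psi(A\cup\{x\})-\psi(A)\le s\,p(x)\qquad(x\notin A).\tag{8}$$

Define
$$\varphi_0(B)=\overline P_Y(B)+s\,1_{B=\mathcal Y},\qquad\varphi_1(B)=\overline P_Y(B)+t\,1_{B=\emptyset}.$$
Both functions are submodular. Indeed, it suffices to test pairs of sets $B\cup\{y\}$ and $B\cup\{y'\}$ with distinct $y,y'\notin B$. The inequalities affected by the added terms have slack at least $s$ and $t$, respectively. Also, $\varphi_1-\varphi_0$ is non-increasing. It follows that
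$$\Phi(E,A)=\psi(A)+\sum_{x\notin A}p(x)\varphi_0(E_x)+\sum_{x\in A}p(x)\varphi_1(E_x)$$
is submodular in the pair $(E,A)$.

Partial minimisation preserves submodularity, by the standard argument of taking the union and intersection of two minimisers. So $E\mapsto\min_A\Phi(E,A)$ is submodular. By (8), adding a point of $E_*$ to $A$ cannot increase $\Phi$, and neither can removing a point outside $E^*$. We may thus restrict the minimum to $E_*\subseteq A\subseteq E^*$, where the terms in $s$ and $t$ vanish. Hence this submodular function is $\overline Q_p$.

Formula (7) gives $\overline Q_p(A\times\mathcal Y)=\overline P_X(A)$. Let $D$ be proper and non-empty. The event $E=A\times D$ has $E_*=\emptyset$, and the event $E=(A\times D^c)^c$ has $E^*=\mathcal X$. For both, the minimum in (7) is zero, so (2) holds with $p_D=p$.

In particular, the conjugate $\underline Q_p$ is non-negative on singletons, and hence on all events by superadditivity. It is therefore a 2-monotone lower probability with the required marginals. Proposition 1 shows that it is productive from $X$ to $Y$. ∎

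For example, if a single pair of values of $Y$ has Möbius mass zero, a solution exists only when $X$ is precise. When $Y$ is a coin, two different mass functions can occur in (2).

**Proposition 5.** *Let $Y$ be a coin, with $a_y=\underline P_Y(y)$ for $y\in\{0,1\}$. There is a 2-monotone model with marginals $\underline P_X,\underline P_Y$ that is productive from $X$ to $Y$ if and only if some $p_0,p_1\in\mathcal M(\underline P_X)$ satisfy, for all $x$,*
$$a_0p_0(x)+a_1p_1(x)\le\underline P_X(x),\qquad\overline P_X(x)\le(1-a_0)p_0(x)+(1-a_1)p_1(x).\tag{9}$$

*Proof.* Given a solution, let $p_y$ be the mass function that Proposition 1 associates with $D=\{1-y\}$. Then
$$\underline P(x,y)=a_yp_y(x),\qquad\overline P(x,1-y)=(1-a_y)p_y(x).\tag{10}$$
Superadditivity and subadditivity give (9).

Conversely, the set of all $r$ with $X$-marginal in $\mathcal M(\underline P_X)$ has the submodular upper probability $E\mapsto\overline P_X(E^*)$. Impose on this set the lower and upper bounds on masses displayed in (10). Each interval is non-empty, since $a_0p_0(x)+a_1p_1(x)\le\underline P_X(x)\le p_y(x)$ for both $y$. By (9), every element of $\mathcal M(\underline P_X)$ still occurs as a marginal. The resulting model is 2-monotone by (F3).

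The bounds imply $r(y|x)\ge a_y$. They also admit the product of $p_y$ with the distribution giving mass $a_y$ to $y$. So the $Y$-marginal is $\underline P_Y$, and (1) holds. ∎

### 4.2. Imprecision must increase

Define the *total imprecision* of a variable by
$$I(X)=\sum_x\big[\overline P_X(x)-\underline P_X(x)\big].$$

**Corollary 6.** *Let a 2-monotone model be productive from $X$ to a positive variable $Y$. Then $I(X)\le I(Y)$. If $|\mathcal Y|\ge3$, then for every proper non-empty $B\subset\mathcal Y$,*
$$I(X)\le s+t\le\overline P_Y(B)-\underline P_Y(B),$$
*and hence $|\mathcal Y|\,I(X)\le I(Y)$.*

*Proof.* For a coin, subtract the bounds in (9) and sum over $x$. For $|\mathcal Y|\ge3$, the same operation on (6) gives $I(X)\le s+t$.

Choose maximal chains $\emptyset=B_0\subset\dots\subset B_k=B$ and $\emptyset=C_0\subset\dots\subset C_m=B^c$. The numbers
$$d_{ij}=\overline P_Y(B_i\cup C_{j-1})+\overline P_Y(B_{i-1}\cup C_j)-\overline P_Y(B_i\cup C_j)-\overline P_Y(B_{i-1}\cup C_{j-1})$$
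are non-negative, and their sum telescopes to $\overline P_Y(B)-\underline P_Y(B)$. We have $d_{11}\ge t$ and $d_{km}\ge s$, and these are different terms because $k+m\ge3$. Summing over singletons $B$ gives the last claim. ∎

**Example 4.** For $0<\gamma<1/n$, let $V(n,\gamma)$ be the model on $n$ values that gives each proper non-empty event $B$ the bounds $|B|/n\pm\gamma$. It is 2-monotone, since its upper probability is a concave function of $|B|$. For $n\ge3$ it has $s=t=\gamma$. Give $Y$ this model, and give $X$ the model $V(k,\gamma/k)$. Then (6) holds with $p$ uniform, and $I(X)=2\gamma$. The inequalities of Corollary 6 for $|\mathcal Y|\ge3$ are thus sharp for all sizes.

For a precise probability, irrelevance is a symmetric relation. For imprecise 2-monotone models it behaves quite differently.

**Proposition 7.** *Consider 2-monotone models of $X_1,\dots,X_N$ in which every variable is positive, is imprecise and has at least three values. Draw an arc $i\to j$ when the model is productive from $X_i$ to $X_j$. The graphs obtained are exactly the directed acyclic graphs.*

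*Proof.* By Corollary 6, total imprecision at least triples along each arc, so there are no directed cycles.

Conversely, number the vertices of a given acyclic graph so that all arcs go upwards. Let $X_k$ take values in $\{-1,0,1\}$, with model $V(3,\gamma_k)$, where $\gamma_k=3^{k-N-2}$. Adjoin the variables one at a time by (7), with $X=(X_1,\dots,X_{k-1})$, $Y=X_k$ and $p$ uniform.

This is possible by induction. After step $k$, the credal set contains the uniform distribution by (7), and singletons have the bounds $3^{-k}(1\pm\gamma_{k+1})$ by (2). That is condition (6) for the next step. The final model $\underline Q$ is positive, and it is productive from $X_i$ to $X_j$ whenever $i<j$.

Now add to $\underline Q$ the signed measure with masses
$$\nu(\omega)=\eta\sum_{i<j,\ (i,j)\text{ not an arc}}\omega_i\omega_j .$$
For small $\eta>0$, the result is a 2-monotone lower probability. The one-variable marginals are unchanged, and so are the pair marginals along arcs.

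For any other pair $i<j$, the upper probability of $(x,y)$ becomes $\frac13(\frac13+\gamma_j)+\eta3^{N-2}xy$. Productivity would require it to equal $p(x)(\frac13+\gamma_j)$ for a single $p$, which is impossible since it depends on $y$. Finally, Corollary 6 excludes downward arcs. ∎

The next result concerns the sequences to which the laws of large numbers of [3] apply.

**Corollary 8.** *Let $X_1,X_2,\dots$ be positive variables with consistent 2-monotone joint models, productive from $(X_1,\dots,X_k)$ to $X_{k+1}$ for every $k$.*

1. *If some variable is imprecise, then all but finitely many of them are coins.*
2. *If all the variables have the same imprecise marginal, then they are coins with an interval $J_w$, and every outcome of $(X_1,\dots,X_k)$ has the probability bounds $(1\pm w)2^{-k}$.*

*Proof.* By Corollary 6, the sequence $I(X_k)$ is non-decreasing and bounded by $2$, and it at least triples at each variable that is not a coin. This proves the first claim.

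In the second claim, the variables are therefore coins. Let $X$ be a single variable or an initial block, and let $Y$ be a later variable. Then $I(X)=I(Y)$; for a block, this follows by summing (10) for its last variable. Both inequalities in (9) must thus be equalities.

Suppose that $a_0\ne a_1$, and take $X=X_i$ and $Y=X_j$ with $i<j$. At $x=0$, the two equalities have the unique solution $p_0(0)=1-a_1$, $p_1(0)=a_0$. By (10), the masses of $(0,0)$ and $(1,1)$ are then fixed, and so is $r(X_i=0)+r(X_j=0)$. Three variables give a contradiction, as in Proposition 3. Hence $a_0=a_1=(1-w)/2$ for some $w\in(0,1)$.

Put $\lambda=(1+w)/(1-w)$. Equality in (9) gives $\overline P(\omega)=\lambda\underline P(\omega)$ for every outcome $\omega$ of an initial block. Writing $\omega=(x,y)$ with $y$ its last coordinate, (10) gives $\overline P(x,1-y)=\lambda\underline P(x,y)$. Thus $\underline P(x,0)=\underline P(x,1)$. Their sum is $\underline P(x)$, again by equality in (9), and induction gives the stated bounds. ∎

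Example 3 with $\theta=0$ realises the second case. Every distribution in such a model has a bounded density with respect to ordinary fair coin tossing, so the classical law of large numbers already covers it.

## 5. How far from productivity?

One might still hope that 2-monotone models can be nearly productive in relative terms. To examine this, let $\operatorname{logit}z=\log\frac z{1-z}$ and define
$$W(x)=\operatorname{logit}\overline P_X(x)-\operatorname{logit}\underline P_X(x).$$
Define $W(x|y)$ in the same way from the bounds on $r(x|y)$ over the credal set. Productivity implies $W(x|y)\le W(x)$.

**Proposition 9.** *Let $\underline P$ be a positive, imprecise 2-monotone model on $\mathcal X\times\mathcal Y$. Suppose that each value of either variable has upper probability at most $\varepsilon<1$, and conditional upper probability at most $1/2$ given any value of the other. Then, possibly after exchanging $X$ and $Y$, there are $x,y$ with $W(x|y)>0$ and*
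$$W(x|y)\ge2(1-\varepsilon)\,W(x).$$

*Proof.* Write $\rho(E)=\overline P(E)/\underline P(E)$. Let $\kappa\ge1$ be the smallest value of $\rho$ on the events $\{X=x\}$ and $\{Y=y\}$. By symmetry, assume that it is attained at $\{X=x\}$.

Since $\overline P_X(x)\le\sum_y\overline P(x,y)$ and $\underline P_X(x)\ge\sum_y\underline P(x,y)$, there is a $y$ such that $E=\{(x,y)\}$ has $a:=\rho(E)\ge\kappa$. Put
$$F=\{x\}^c\times\{y\},\qquad b=\rho(F),\qquad\tau=\underline P(E)/\underline P(F).$$
By (F1), the conditional odds of $x$ given $y$ range from $\underline P(E)/\overline P(F)$ to $\overline P(E)/\underline P(F)$. Therefore $W(x|y)=\log(ab)$, and the hypothesis on conditional probabilities gives $\tau a\le1$. Moreover,
$$\kappa\le\rho(E\cup F)\le\frac{\tau a+b}{\tau+1},$$
so $b\ge\kappa-\tau(a-\kappa)$. Consequently,
$$ab\ge a\kappa-(a-\kappa)=\kappa^2+(a-\kappa)(\kappa-1)\ge\kappa^2 .$$
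On the other hand,
$$W(x)=\int_{\underline P_X(x)}^{\overline P_X(x)}\frac{dz}{z(1-z)}\le\frac{\log\kappa}{1-\varepsilon}.$$
This proves the claim when $\kappa>1$.

If $\kappa=1$, then $W(x)=0$, and we are done unless $W(x|y)=0$ for every $y$. In that remaining case, $E$ and $F$ have precise probabilities for every $y$, so $Y$ is precise. As the joint model is imprecise, some point $(x',y')$ has $\rho>1$. Then $W(y'|x')>0=W(y')$. ∎

**Example 5.** On an $n\times n$ space with $n\ge3$, let every mass lie between $(1-\eta)/n^2$ and $(1+\eta)/n^2$. For small $\eta>0$, Proposition 9 applies with $\varepsilon=(1+\eta)/n$. As $\eta\to0$, for all $x,y$,
$$W(x|y)=2\log\frac{1+\eta}{1-\eta}\sim4\eta,\qquad W(x)\sim\frac{2\eta}{1-1/n},$$
and likewise with the variables exchanged. Their ratio and the bound $2(1-\varepsilon)$ both tend to $2(1-1/n)$. The bound is therefore asymptotically attained for every $n\ge3$.

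## 6. An illustrative example

Take two coins, each with probability of heads in $[0.4,0.6]$. Under random set independence, each joint outcome has probability in $[0.16,0.36]$. Observing one coin then widens the interval for the other to $[4/13,9/13]$.

Example 3, with $w=0.2$ and $\theta=0$, instead bounds each joint outcome by $[0.2,0.3]$. This model is 2-monotone and has the same marginals, and conditioning leaves them unchanged. The price is that it is not a conservative approximation of strong independence: two heads have lower probability $0.2$ rather than $0.16$.

Now take the marginals of Example 3 in [6], namely $P(x_1)\in[0.2,0.7]$ and $P(y_1)\in[0.3,0.6]$. Since $I(X)=1>0.6=I(Y)$, no 2-monotone joint model is productive from $X$ to $Y$.

In the other direction, Proposition 5 applies with the roles exchanged and $p_0=p_1=(1/2,1/2)$. It gives the model defined by the constraint on $P(y_1)$ together with
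$$0.10\le r(x_1,y)\le0.35,\qquad0.15\le r(x_2,y)\le0.40\qquad(y\in\{y_1,y_2\}).$$

## 7. Conclusions

On finite spaces, productivity and 2-monotonicity are compatible beyond the precise and vacuous cases, but only in three families. For three or more variables, only the single-fault family among these remains productive. The failure observed in [6] therefore cannot, in general, be repaired by another way of combining the marginals.

Productivity in one direction, towards a positive variable, has an exact existence criterion and an explicit construction. It forces imprecision to be non-decreasing, and to grow by a factor of at least three when the target variable is not binary.

Two questions are not settled here. The first is to extend the one-directional criterion to target variables with zero lower probabilities. The second concerns lower expectations that are 2-monotone on events without being Choquet integrals, to which our arguments do not apply.
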